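\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\setcitestyle{authoryear,round,aysep={}}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

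\title{Consistency and sharp rates via the law of demand\\ for randomized experiments under equilibrium interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are set by a market, an allocation algorithm or a social equilibrium, one unit's treatment can change everyone's outcome, and interference need not weaken with distance. We show that the difference-in-means estimator of the direct effect can be justified in such experiments by the law of demand alone, which says that outcomes move with the rewards paid for them. No sparsity, decay, smoothness or knowledge of the network is needed. If the reward in each arm is drawn at random from an interval of length $\delta$, the error is at most of order $(n\delta^2)^{-1/4}$ in every population obeying the law. No estimator has a better worst-case rate, and uniform consistency is possible exactly when $\delta\sqrt n\to\infty$. For fixed $\delta$ the minimax rate is $n^{-1/2}$ when units are substitutes, $n^{-1/3}$ when they are complements in a potential game, and $n^{-1/4}$ in general. Asymptotic normality can fail at every reward. We give finite-sample confidence intervals of optimal order, and one-sided bounds that apply to ordinary experiments with fixed rewards.
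\end{abstract}

\section{Introduction}

The usual analysis of a randomized experiment supposes that each unit responds only to its own treatment \citep{cox1958}. Many experiments are run where this cannot be true. Buyers compete for the same goods, a platform solves one allocation problem for all its users, and people adopt a product because their friends do. The difference in means is reported anyway, and one would like to know when it can be trusted.

If the pattern of interference is known, it can be built into the design and the estimator \citep{hudgens2008,aronow2017}, and there is now a minimax theory for that setting \citep{kandiros2026,karwa2026}. If it is unknown, the difference in means targets the \emph{expected average treatment effect} (EATE). \citet{savje2021} prove consistency when the dependency graph has average degree $o(n)$, and show that no weaker bound on the degree suffices. \citet{chin2018} uses Stein's method to study normality, allowing a complete dependency graph as long as interference outside a sparse graph is negligible. Later results require interference that decays with distance \citep{leung2022}, weak pairwise dependence \citep{savje2024}, or smooth dependence on the fraction of treated neighbors \citep{li2022,park2026}.

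Chin's reason for allowing complete graphs is endogenous feedback, in which units respond to each other's outcomes \citep{manski1993,eckles2017}. His conditions ask this feedback to die out. His simulations show normality breaking down on some networks when spillovers do not die out, and he leaves open the regime in which convergence is slower than $\sqrt n$. Work that models equilibrium directly obtains precise answers from mean-field structure. Interference passes through a fixed number of prices or aggregate states \citep{wager2021,johari2022,munro2025}, or the interaction matrix has a special form \citep{bhattacharya2025}. These results do not cover a general combinatorial allocation problem, or a game with strong interactions of both signs on an arbitrary network. Some assumption is unavoidable. If $Y_i=W_iW_1$, the EATE is large, but whenever unit 1 is untreated the data are those of a population in which nothing happens.

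This paper shows that a qualitative property of equilibrium is enough. The property is the \emph{law of demand} \citep{hildenbrand1983}: if $z_i$ is the reward to unit $i$ per unit of its outcome, a change in the vector of rewards and the resulting change in the vector of outcomes have nonnegative inner product. It holds for every system that maximizes an objective which includes the rewards. It allows spillovers of either sign, unlike the monotonicity assumption of \citet{choi2017}, and it allows a single treatment to change a constant fraction of all outcomes.

We make three contributions. First, in an ordinary Bernoulli experiment, the mean outcome in each arm lies, up to a small error, between the expected outcomes at slightly lower and slightly higher rewards (Theorem~\ref{thm:fixed}). Second, if the two rewards are drawn at random from short intervals, the mean squared error for the EATE is $O(n^{-1/2})$, uniformly over populations (Theorem~\ref{thm:random}). Both results extend to treatments that are not themselves rewards, and to systems that optimize only approximately. Third, we determine the minimax rate, which is $n^{-1/4}$ in general, $n^{-1/3}$ for complements and $n^{-1/2}$ for substitutes (Theorem~\ref{thm:minimax}). The difference in means attains all three. The Wald interval around it, however, can have coverage tending to zero (Theorem~\ref{thm:intervals}).

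The idea of randomizing a parameter comes from statistical mechanics. There, a free energy that is concentrated and convex in a parameter has a derivative that is concentrated for most values of the parameter \citep{ghirlanda1998,panchenko2013,chatterjee2015}. For exact optimizers, that argument already gives a mean absolute error of order $n^{-1/4}$. Our proofs of Theorems~\ref{thm:fixed} and~\ref{thm:random} need no objective function, and they control the second moment. The cube-root bound refines the convexity argument by a balance familiar from \citet{kim1990}. To our knowledge, the application to experiments and the matching lower bounds are new. Small price perturbations also appear in \citet{wager2021} and \citet{munro2025}, where they vary across units and are used to estimate elasticities. Ours are common to an arm, and their purpose is to avoid tipping points.

For practitioners, the results say that the point estimate survives very strong equilibrium effects, although its usual standard error may not. For theorists, they offer an alternative to bounding the discrete derivatives of an estimator, as \citet{chin2018} does following \citet{chatterjee2008}. Here those derivatives can be as large as the estimator itself, but the estimator is trapped between functions whose derivatives are small.

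Section~\ref{sec:setup} gives the assumptions and examples. Sections~\ref{sec:fixed} and~\ref{sec:random} treat fixed and randomized rewards. Section~\ref{sec:minimax} gives the minimax rates, Section~\ref{sec:intervals} treats confidence intervals, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{Setup}
\label{sec:setup}

There are $n$ units with random treatments $W\in\{0,1\}^n$. Units in arm $a\in\{0,1\}$ earn a \emph{reward} $h_a$ per unit of outcome. The reward might be a discount on a purchase, a subsidy for adoption, or a bonus added to a unit's score by an allocation algorithm. The pair $h=(h_0,h_1)$ lies in $\cH=I_0\times I_1$, where $I_0$ and $I_1$ are closed intervals of length $\delta$. Each unit has fixed potential outcomes $Y_i(w,h)$, which are Borel in $h$ and may depend on the whole vector $w$.

\begin{assumption}[Bernoulli design and bounded outcomes]
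\label{asm:design}
The $W_i$ are independent with $\P(W_i=1)=\pi$, for a fixed $\pi\in(0,1)$. All potential outcomes lie in $[0,1]$.
\end{assumption}

Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $N_a$ be the size of arm $a$, and let
\[
S_a(w,h)=\sum_{i:\,w_i=a}Y_i(w,h)
\]
be its total outcome. The EATE at rewards $h$ is $\tau(h)=\mu_1(h)-\mu_0(h)$, where
\[
\mu_a(h)=\frac1n\sum_{i=1}^n\E\,Y_i\big((a,W_{-i}),h\big)=\frac{\E S_a(W,h)}{n\pi_a}.
\]
Put $\tilde\mu_a=S_a/(n\pi_a)$. The Horvitz--Thompson and difference-in-means estimators are
\[
\tilde\tau=\tilde\mu_1-\tilde\mu_0,\qquad \hat\tau=\frac{S_1}{N_1}-\frac{S_0}{N_0},
\]
with $0/0=0$. Since $0\le S_a\le N_a$, we have $|\hat\tau-\tilde\tau|\le|N_1/n-\pi|/(\pi_0\pi_1)$, and so
\begin{equation}
\label{eqn:dm-ht}
\E(\hat\tau-\tilde\tau)^2\le\frac1{n\pi_0\pi_1}.
\end{equation}
The two estimators are therefore interchangeable at the rates considered here.

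Our general results use one restriction on interference.

\begin{assumption}[Law of demand for arm totals]
\label{asm:demand}
There are constants $\kappa_1,\dots,\kappa_n,\gamma\ge0$ such that, for each arm $a$, all $h,h'\in\cH$ with $h_{1-a}=h'_{1-a}$, and all $w,w'$,
\begin{equation}
\label{eqn:demand}
(h_a'-h_a)\,\big[S_a(w',h')-S_a(w,h)\big]\ \ge\ -d(w,w')-\gamma,
\qquad\text{where } d(w,w')=\sum_{i:\,w_i\ne w_i'}\kappa_i.
\end{equation}
We write $\kappa=(n^{-1}\sum_i\kappa_i^2)^{1/2}$.
\end{assumption}

With $w=w'$ and $\gamma=0$, this says that raising an arm's reward does not lower its total. The constant $\kappa_i$ measures the value at stake in the treatment of unit $i$. It does not bound the number of outcomes that this treatment changes, because \eqref{eqn:demand} says nothing when $h=h'$. The assumption holds in two broad settings.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}[(a)]
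\item \emph{The treatment is the reward.} Suppose that $I_0$ lies to the left of $I_1$, and that $Y(w,h)=y(z)$ with $z_i=h_{w_i}$, where $y:\R^n\to[0,1]^n$ obeys the law of demand
\begin{equation}
\label{eqn:law}
\ip{z'-z}{y(z')-y(z)}\ge0\qquad\text{for all } z,z'.
\end{equation}
Then Assumption~\ref{asm:demand} holds with $\gamma=0$ and $\kappa_i=\max_{h\in\cH}(h_1-h_0)$.
\item \emph{The treatment is arbitrary and the system optimizes.} For arbitrary sets $\cY(w)\subset[0,1]^n$ and an arbitrary objective $U$, let
\[
V(w,h)=\sup_{y\in\cY(w)}\Big\{U(y,w)+\sum_ih_{w_i}y_i\Big\}<\infty .
\]
Suppose that $Y(w,h)\in\cY(w)$ comes within $\gamma/2$ of the supremum, and that switching $w_i$ changes $V$ by at most $\kappa_i/2$. Then Assumption~\ref{asm:demand} holds.
\end{enumerate}
\end{proposition}

Any maximizer of $U(y)+\ip zy$ over any fixed set obeys \eqref{eqn:law}, however ties are broken. To see this, add the two inequalities expressing optimality at $z$ and at $z'$. This covers competitive equilibria with quasilinear utility and any number of goods, since they maximize total surplus. It also covers the potential-maximizing equilibria of exact potential games \citep{monderer1996}, including adoption games with arbitrary symmetric pairwise interactions.

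A potential is not necessary. Suppose that players choose $y_i\in[0,1]$ and have marginal payoffs $z-M(y)$, where $\ip{M(y')-M(y)}{y'-y}\ge0$, a weak form of the condition of \citet{rosen1965}. An equilibrium $y$ satisfies $\ip{M(y)-z}{y'-y}\ge0$ for all $y'$, and adding two such inequalities gives \eqref{eqn:law}.

Part (b) describes, for example, a platform that computes a maximum-weight matching on an arbitrary graph, with $Y_i$ indicating whether unit $i$ is matched. Treatment may change the unit's match scores or its eligible partners in any way. This moves $V$ by at most the largest score of a single match. The slack $\gamma$ allows for heuristics and online algorithms.

\section{A concentration theorem for fixed rewards}
\label{sec:fixed}

We begin with an ordinary experiment, run at one fixed $h$. The estimator need not concentrate there. Consider a club that opens only if its members' total surplus covers a fixed cost $K$:
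\begin{equation}
\label{eqn:club}
y_i(z)=\one\{z_i\ge\tfrac12\}\;\one\Big\{\sum_j(z_j-\tfrac12)_+\ge K\Big\}.
\end{equation}
This outcome maximizes surplus, so it obeys \eqref{eqn:law}. If $h_0<\frac12<h_1$ and $K=n\pi(h_1-\frac12)$, then $\hat\tau$ equals $0$ or $1$, each with probability close to $\frac12$.

In this example the experiment sits at a tipping point, where the mean outcome jumps as the reward varies. The next theorem shows that this is the only way for concentration to fail. Let $e_0=(1,0)$ and $e_1=(0,1)$.

\begin{theorem}
\label{thm:fixed}
Let Assumptions~\ref{asm:design} and~\ref{asm:demand} hold, and run the experiment at a fixed $h\in\cH$. For an arm $a$, $\eps>0$ and $\alpha\in(0,1)$, put
\[
r=\frac1{\pi_a\eps}\left(\kappa\sqrt{\frac{\log(1/\alpha)}{2n}}+\frac\gamma n\right).
\]
Then each of the inequalities
\[
\tilde\mu_a\le\mu_a(h+\eps e_a)+r,\qquad\qquad \tilde\mu_a\ge\mu_a(h-\eps e_a)-r
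\]
holds with probability at least $1-\alpha$, provided that the shifted reward lies in $\cH$.
\end{theorem}

The experiment thus yields confidence bounds for nearby rewards that were never tried. With $n=10^7$, $\pi=\frac12$, $\kappa=1$ and $\gamma=0$, the quantity $\tilde\mu_1-0.016$ is a 95\% lower bound for the treated mean at a reward higher by $0.05$.

A monotone function has few jumps, so tipping points are rare. As usual, asymptotic statements refer to a sequence of finite populations.

\begin{corollary}
\label{cor:ae}
Let Assumptions~\ref{asm:design} and~\ref{asm:demand} hold with $\cH$ fixed, $\kappa=o(\sqrt n)$ and $\gamma=o(n)$. If $\mu_0$ and $\mu_1$ converge pointwise on $\cH$, then $\hat\tau-\tau(h)\to0$ in probability for Lebesgue-almost every $h\in\cH$.
\end{corollary}

\section{A uniform error bound for randomized rewards}
\label{sec:random}

Corollary~\ref{cor:ae} does not say whether a particular $h$ is exceptional. The experimenter can remove this uncertainty by design. Draw $H=(H_0,H_1)$ uniformly from $\cH$, independently of $W$, and run one experiment at those rewards. The target is $\tau(H)$, the EATE at the rewards actually used.

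\begin{theorem}
\label{thm:random}
Let Assumptions~\ref{asm:design} and~\ref{asm:demand} hold, let $\delta>0$, and let $H$ be uniform on $\cH$. Then
\begin{equation}
\label{eqn:mse}
\Big(\E\big[\tilde\tau-\tau(H)\big]^2\Big)^{1/2}\le B:=\frac1{\pi_0\pi_1}\left(\frac{8\kappa}{\delta\sqrt n}+\frac{4\gamma}{\delta n}\right)^{1/2}.
\end{equation}
The same bound holds for $\hat\tau$ with $B+(n\pi_0\pi_1)^{-1/2}$ in place of $B$.
\end{theorem}

The bound involves no degree, decay rate or number of goods. In the setting of Proposition~\ref{prop:examples}(a), every quantity in it is chosen by the experimenter. The randomization can also be slight. If $\kappa$ is bounded and $\gamma=O(\sqrt n)$, any $\delta$ of larger order than $n^{-1/2}$ gives consistency. In the setting of Proposition~\ref{prop:examples}(b), a platform that pays no rewards can take $I_0=I_1=[0,\delta]$. This adds a small random multiple of each arm's total outcome to its objective.

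The theorem also covers noisy social dynamics. Logit best response in an exact potential game has a Gibbs stationary distribution \citep{blume1993}, and such distributions are used as outcome models for interference \citep{tchetgen2021,bhattacharya2025}. We need no condition on the strength, sign or pattern of the interactions.

\begin{corollary}
\label{cor:gibbs}
Use the design of Theorem~\ref{thm:random}, with $I_0$ to the left of $I_1$. Suppose that, given $(W,H)$, the outcome vector takes the value $y\in\{0,1\}^n$ with probability proportional to $\exp\{U(y)+\sum_iH_{W_i}y_i\}$, where $U$ is any real function. Define $\tau$ from the expected outcomes. Then the bounds of Theorem~\ref{thm:random} hold with $\kappa=\max_{h\in\cH}(h_1-h_0)$ and $\gamma=\frac14$.
\end{corollary}

\section{Minimax rates}
\label{sec:minimax}

We next ask whether the rate $n^{-1/4}$ can be improved, either by another estimator or by knowing the sign of the spillovers. In this section the treatment is the reward, so $Y(w,h)=y(z)$ with $z_i=h_{w_i}$, for a Borel map $y:\R^n\to[0,1]^n$. We normalize
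\begin{equation}
\label{eqn:intervals}
I_0=[0,\delta],\qquad I_1=[1-\delta,1],\qquad 0\le\delta\le\tfrac14 .
\end{equation}
We first give a faster rate for positive peer effects. Here the law of demand needs to hold only with unit weights, which the analyst need not know.

\begin{assumption}[Complements]
\label{asm:complements}
Each $y_i$ is nondecreasing in every coordinate of $z$. There are weights $\lambda_i\ge1$ and a convex function $\Phi:\R^n\to\R$ such that $(\lambda_iy_i(z))_{i\le n}$ is a subgradient of $\Phi$ at $z$, for every $z$. We write $\Lambda=(n^{-1}\sum_i\lambda_i^2)^{1/2}$.
\end{assumption}

An example is the linear-in-means model on an undirected network without isolated units. Each $y_i$ is the truncation to $[0,1]$ of $b_i+z_i+\beta\deg(i)^{-1}\sum_{j\sim i}y_j$, where $\beta\ge0$. The largest maximizer over $[0,1]^n$ of
\[
\sum_i\deg(i)\big[(b_i+z_i)y_i-y_i^2/2\big]+\beta\sum_{\{i,j\}:\,i\sim j}y_iy_j
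\]
is an equilibrium, and it is nondecreasing in $z$ \citep{topkis1998}. It is the only equilibrium when $\beta<1$. It satisfies Assumption~\ref{asm:complements} with $\lambda_i=\deg(i)/\min_j\deg(j)$, however large $\beta$ is.

\begin{theorem}
\label{thm:complements}
Let Assumptions~\ref{asm:design} and~\ref{asm:complements} hold, let $\delta>0$, and let $H$ be uniform on $\cH$. Then
\[
\E\,|\hat\tau-\tau(H)|\le\frac{4\Lambda}{\pi_0\pi_1}\,(n\delta^2)^{-1/3}.
\]
\end{theorem}

Now consider four classes of populations.
\begin{itemize}
\item $\cD$ (law of demand): all $y$ satisfying \eqref{eqn:law}.
\item $\cP\subset\cD$ (potential): $y(z)$ is a subgradient at $z$ of a convex function. This class contains the maximizers of $U(y)+\ip zy$.
\item $\cC\subset\cP$ (complements): Assumption~\ref{asm:complements} holds with all $\lambda_i=1$.
\item $\cS\subset\cD$ (substitutes): raising $z_j$ does not raise $y_i$ for any $i\ne j$, and does not lower $\sum_iy_i$. These are the analogues of substitutability and the law of aggregate demand in \citet{hatfield2005}.
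\end{itemize}
The minimax risk of a class $\cF$ is
\[
R(\cF)=\inf_{\nu,\,\check\tau}\ \sup_{y\in\cF}\ \E\,|\check\tau-\tau(H)|.
\]
Here $H$ is drawn independently of $W$ from any law $\nu$ on $\cH$, and $\check\tau$ is any function of $H$, $W$ and the observed outcomes. We can now state the main result.

\begin{theorem}
\label{thm:minimax}
Let Assumption~\ref{asm:design} and \eqref{eqn:intervals} hold, and put $m=1+n\delta^2$. For all $n\ge n_0$,
\[
R(\cD)\asymp R(\cP)\asymp m^{-1/4},\qquad R(\cC)\asymp m^{-1/3},\qquad R(\cS)\asymp n^{-1/2},
\]
where $n_0$ and the implied constants depend only on $\pi$. The difference in means with uniform $H$ attains each rate. The lower bounds hold even for binary outcomes.
\end{theorem}

In particular, the EATE can be estimated uniformly consistently over $\cD$, $\cP$ or $\cC$ if and only if $\delta\sqrt n\to\infty$. The result for $\cS$ is an elementary benchmark, since a substitute displaces at most one unit's worth of outcome.

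The other two exponents have a simple interpretation, which guides the lower bounds. Random assignment moves the total surplus by about $\sqrt n$. Two states whose arm totals differ by $nr$ remain within $\sqrt n$ of each other in surplus over a range of rewards of length $1/(r\sqrt n)$. Within that range, chance decides between them. A bounded monotone curve has room for $1/r$ such switches, and their ranges fill the interval when $r^4\approx1/(n\delta^2)$. Under complements each unit changes in one direction only, so a switch involves only about $nr$ units of its own. The noise falls to $\sqrt{nr}$, and the same count gives $r^3\approx1/(n\delta^2)$.

\section{Confidence intervals}
\label{sec:intervals}

By Theorem~\ref{thm:random} and Chebyshev's inequality, the interval
\begin{equation}
\label{eqn:ci}
\tilde\tau\pm B/\sqrt\alpha
\end{equation}
covers $\tau(H)$ with probability at least $1-\alpha$, for every $n$ and every population satisfying Assumptions~\ref{asm:design} and~\ref{asm:demand}. The probability is over both $W$ and $H$. The constant is conservative: for $\pi=\frac12$, $\kappa=1$, $\gamma=0$, $\delta=\frac14$ and $\alpha=0.05$, the half-width is about $100\,n^{-1/4}$. At moderate sample sizes the bounds of Theorem~\ref{thm:fixed} are the more useful ones.

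One might hope instead to estimate the extra variance caused by interference and add it to the Neyman variance, as \citet{chin2018} proposes.\footnote{The particular correction given there, $\bar Y_1^2+\bar Y_0^2-2\bar Y_1\bar Y_0-\hat\tau^2$ with $\bar Y_a=S_a/N_a$, is identically zero.} The interval would then have length of order $n^{-1/2}$ when there is no interference. Under equilibrium interference this is impossible, and the order of \eqref{eqn:ci} cannot be improved.

\begin{theorem}
\label{thm:intervals}
Consider the setting of Theorem~\ref{thm:minimax}.
\begin{enumerate}[(a)]
\item Let $\alpha<\frac12$. There are $c>0$ and $n_0$, depending only on $\pi$ and $\alpha$, such that for each $n\ge n_0$ some population \emph{without interference} has the following property. For any law $\nu$, every interval with coverage at least $1-\alpha$ throughout $\cP$ has expected length at least $c\,m^{-1/4}$ in that population.
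\item There is a sequence of populations in $\cP$ such that, along every sequence of fixed rewards $h\in\cH$, every subsequential limit law of $(\hat\tau-\tau(h))/\var(\hat\tau)^{1/2}$ is supported on two points. Every interval that contains $\hat\tau$ and has length $O_p(n^{-1/2})$, including the Neyman interval, has coverage tending to zero.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Existing guarantees for standard estimators limit how far interference travels or how strong it is. The law of demand does neither. It limits how often, as a reward varies, a population can be close to tipping between very different states. This is enough for consistency and for valid intervals, although not for a central limit theorem.

The approach has three limitations. The outcome must be the quantity that is rewarded, so an unrewarded downstream metric is not covered. In games with several equilibria, selection matters: a cascade that stops at a poor local maximum of the potential need not satisfy Assumption~\ref{asm:demand} with small constants. Finally, the EATE is a direct effect under the design that was run, and it can differ greatly from the effect of treating everyone.

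Two questions seem worth pursuing. One is to find the sharp constants, which would make \eqref{eqn:ci} more useful in practice. The other is to identify conditions, weaker than substitutability and checkable by a platform that knows its own algorithm, under which the $\sqrt n$ rate and normality hold.

\appendix

\section{Proofs of Proposition~\ref{prop:examples} and Theorem~\ref{thm:fixed}}

For $f:\{0,1\}^n\to\R$, let $\Delta_jf(w)=f(1,w_{-j})-f(0,w_{-j})$. The appendices use three standard inequalities \citep[see][]{blm2013}.
\begin{itemize}
\item \emph{Bounded differences.} If $|\Delta_jf|\le c_j$ for all $j$, then for $t\ge0$ both $\P(f-\E f\ge t)$ and $\P(f-\E f\le-t)$ are at most $\exp(-2t^2/\sum_jc_j^2)$.
\item \emph{Efron--Stein.} $\var f\le\pi_0\pi_1\sum_j\E(\Delta_jf)^2$.
\item \emph{Harris.} Two nondecreasing functions of $W$ have nonnegative covariance.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:examples}}

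\begin{proof}
(a) Let $x_i=\one\{w_i=a\}$ and $g=h_a-h_{1-a}$, and define $x'$ and $g'$ in the same way from $(w',h')$. The two reward vectors satisfy $z'-z=g'x'-gx$. Writing $y=y(z)$ and $y'=y(z')$ and expanding both sides gives the identity
\[
(g'-g)\big(\ip{x'}{y'}-\ip xy\big)=\ip{z'-z}{y'-y}+\ip{x'-x}{g'y-gy'}.
\]
The left side is the left side of \eqref{eqn:demand}. The first term on the right is nonnegative by \eqref{eqn:law}. Since $g$ and $g'$ have the same sign, each entry of $g'y-gy'$ has absolute value at most $\max(|g|,|g'|)\le\kappa_i$. The second term is therefore at least $-d(w,w')$.

(b) Evaluate the objective for $(w,h')$ at $Y(w,h)$, and the objective for $(w',h)$ at $Y(w',h')$. This gives
\begin{align*}
V(w,h')&\ge V(w,h)-\gamma/2+(h_a'-h_a)S_a(w,h),\\
V(w',h)&\ge V(w',h')-\gamma/2-(h_a'-h_a)S_a(w',h').
\end{align*}
Add these, and use $|V(w,\cdot)-V(w',\cdot)|\le d(w,w')/2$ at both $h$ and $h'$.
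\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

The key step places a function with small discrete derivatives between the arm totals at two rewards. It uses the Lipschitz envelope of \citet{mcshane1934}.

\begin{lemma}
\label{lem:sandwich}
Let Assumption~\ref{asm:demand} hold, and let $h$ and $h+\eps e_a$ lie in $\cH$, with $\eps>0$. There is a function $f$ with $|\Delta_jf|\le\kappa_j/\eps$ for all $j$ such that
\[
S_a(w,h)-\gamma/\eps\ \le\ f(w)\ \le\ S_a(w,h+\eps e_a)\qquad\text{for all } w.
\]
\end{lemma}
\begin{proof}
Take $f(w)=\min_{w'}\{S_a(w',h+\eps e_a)+d(w,w')/\eps\}$. The triangle inequality for $d$ bounds $\Delta_jf$. The choice $w'=w$ gives the upper bound, and \eqref{eqn:demand} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $t=(\kappa/\eps)\sqrt{n\log(1/\alpha)/2}$, so that $t+\gamma/\eps=n\pi_ar$. By Lemma~\ref{lem:sandwich} and bounded differences, with probability at least $1-\alpha$,
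\[
S_a(W,h)\le f(W)+\gamma/\eps\le\E f+n\pi_ar\le\E S_a(W,h+\eps e_a)+n\pi_ar.
\]
For the other bound, apply the lemma to the pair $h-\eps e_a$ and $h$. With probability at least $1-\alpha$,
\[
S_a(W,h)\ge f(W)\ge\E f-t\ge\E S_a(W,h-\eps e_a)-n\pi_ar.
\]
Divide by $n\pi_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Let $\mu_a^\infty$ be the limit of $\mu_a$. It is Borel. Taking $w=w'=W$ in \eqref{eqn:demand}, taking expectations and using $\gamma=o(n)$ shows that $\mu_a^\infty$ is nondecreasing in $h_a$. It therefore has countably many discontinuities along each line in direction $e_a$. By Fubini's theorem, almost every $h$ is an interior point at which, for both $a$, the function $\mu_a^\infty$ is continuous in direction $e_a$.

Fix such an $h$. In Theorem~\ref{thm:fixed}, $r\to0$ for every fixed $\eps$ and $\alpha$. Letting $n\to\infty$ and then $\eps,\alpha\to0$ shows that $\tilde\mu_a\to\mu_a^\infty(h)$ in probability. The result follows from \eqref{eqn:dm-ht}.
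\end{proof}

\section{Proof of Theorem~\ref{thm:random}}

\subsection{Lemmas}

The first lemma is the usual concentration of product measure.

\begin{lemma}
\label{lem:distance}
If $A,A'\subset\{0,1\}^n$ each have probability at least $s>0$, then there are $w\in A$ and $w'\in A'$ with $d(w,w')\le\kappa\sqrt{2n\log(1/s)}$.
\end{lemma}
\begin{proof}
We may assume that $\kappa>0$. Let $f(w')=\min_{w\in A}d(w,w')$, so that $|\Delta_jf|\le\kappa_j$. Put $t=\kappa\sqrt{n\log(1/s)/2}$. Since $f=0$ on $A$, the lower tail bound gives $\E f\le t$. Since $\P(f\ge\min_{A'}f)\ge s$, the upper tail bound gives $\min_{A'}f\le\E f+t\le2t$.
\end{proof}

The second lemma is deterministic. It will bound the gap between two quantile curves.

\begin{lemma}
\label{lem:area}
Let $I$ be an interval, and let $f,g:I\to[0,1]$ be measurable. Suppose that $\eta\ge0$ and that $(v-u)\,[f(u)-g(v)]\le\eta$ for all $u<v$ in $I$. Then
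\[
\int_I(f-g)_+^2\,du\le8\eta .
\]
\end{lemma}
\begin{proof}
For $x\in[0,1]$ let $\phi_x(u)=\big(\min\{f(u)-x,\ x-g(u)\}\big)_+$. As a function of $x$, its graph is a triangle with base $(f(u)-g(u))_+$ and half that height. Hence
\begin{equation}
\label{eqn:triangle}
(f(u)-g(u))_+^2=4\int_0^1\phi_x(u)\,dx.
\end{equation}
Fix $x$, and let $J=\{u:\phi_x(u)>0\}$. For $u<v$ in $J$,
\[
\phi_x(u)+\phi_x(v)\le(f(u)-x)+(x-g(v))\le\frac\eta{v-u}.
\]
So for each $v\in J$, the whole set $J$ lies within distance $\eta/\phi_x(v)$ of $v$. Its Lebesgue measure therefore satisfies $|J|\,\phi_x(v)\le2\eta$ for all $v\in J$. It follows that $\int_I\phi_x\,du\le|J|\sup\phi_x\le2\eta$. Now integrate \eqref{eqn:triangle} over $u$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
Fix an arm $a$ and the reward $h_{1-a}$. For $u\in I_a$, let $X_u(w)=S_a(w,h)/n$ with $h_a=u$. Let $q_s(u)=\inf\{x:\P(X_u\le x)\ge s\}$ be its $s$-quantile, which lies in $[0,1]$ and is jointly measurable in $(s,u)$.

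Let $0<s<\frac12$ and $u<v$. The events $\{X_u\ge q_{1-s}(u)\}$ and $\{X_v\le q_s(v)\}$ each have probability at least $s$. Choose $w$ in the first and $w'$ in the second as in Lemma~\ref{lem:distance}. Then \eqref{eqn:demand} gives
\[
(v-u)\,[q_{1-s}(u)-q_s(v)]\le(v-u)\,[X_u(w)-X_v(w')]\le\eta_s:=\kappa\sqrt{\frac{2\log(1/s)}n}+\frac\gamma n .
\]
By Lemma~\ref{lem:area}, $\int_{I_a}(q_{1-s}-q_s)^2\,du\le8\eta_s$. The variance is at most the second moment about the median, so
\[
\var X_u\le\int_0^{1/2}\big[(q_{1-s}-q_{1/2})^2+(q_{1/2}-q_s)^2\big]\,ds\le\int_0^{1/2}(q_{1-s}-q_s)^2\,ds.
\]
By Cauchy--Schwarz, $\int_0^{1/2}\sqrt{2\log(1/s)}\,ds\le\sqrt{(1+\log2)/2}<1$. Therefore
\begin{equation}
\label{eqn:integrated}
\int_{I_a}\var\left(\frac{S_a(W,h)}n\right)dh_a\le8\int_0^{1/2}\eta_s\,ds\le\frac{8\kappa}{\sqrt n}+\frac{4\gamma}n .
\end{equation}
Dividing by $\delta\pi_a^2$ and averaging over $h_{1-a}$ bounds $\E[\tilde\mu_a-\mu_a(H)]^2$. Minkowski's inequality and $1/\pi_0+1/\pi_1=1/(\pi_0\pi_1)$ give \eqref{eqn:mse}. The claim for $\hat\tau$ follows from \eqref{eqn:dm-ht}.
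\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
The vector of expected outcomes at rewards $z$ is the gradient of the convex function $\log\sum_y\exp\{U(y)+\ip zy\}$, so it obeys \eqref{eqn:law}. Hence \eqref{eqn:integrated} holds for $\E[S_a\mid W]$ with $\gamma=0$. Differentiating the exponential family gives $\var(S_a\mid W)=\partial\,\E[S_a\mid W]/\partial h_a$, whose integral over $I_a$ is at most $n$. By the law of total variance,
\[
\int_{I_a}\var(S_a/n)\,dh_a\le\frac{8\kappa}{\sqrt n}+\frac1n .
\]
This is \eqref{eqn:integrated} with $\gamma=\frac14$, and the proof ends as before.
\end{proof}

\section{Proof of Theorem~\ref{thm:complements}}

\begin{proof}
Let $\eps=(\delta/n)^{1/3}\le1$. If $\psi$ is nondecreasing on $[1-\delta,1+\eps]$ with values in $[0,C]$, then
\begin{equation}
\label{eqn:telescope}
\int_{I_1}[\psi(u+\eps)-\psi(u)]\,du=\int_1^{1+\eps}\psi-\int_{1-\delta}^{1-\delta+\eps}\psi\le C\eps .
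\end{equation}

\emph{Step 1: the weighted treated total.} Fix $h_0\in I_0$. For $u\in[1-\delta,1+\eps]$, let $Z(u)$ give reward $u$ to treated units and $h_0$ to controls. Define
\[
F(u)=\Phi(Z(u)),\qquad T(u)=\sum_i\lambda_iW_i\,y_i(Z(u)),\qquad Q(u)=\frac{F(u+\eps)-F(u)}\eps .
\]
The function $F$ is convex, and $T(u)\in[0,n\Lambda]$ is a subgradient of $F$ at $u$. So $T(u)\le Q(u)\le T(u+\eps)$, and
\begin{equation}
\label{eqn:split}
\E|T(u)-\E T(u)|\le2\,\E[T(u+\eps)-T(u)]+\sqrt{\var Q(u)} .
\end{equation}
By \eqref{eqn:telescope}, the first term integrates over $I_1$ to at most $2n\Lambda\eps$.

A convex function of one variable is the integral of any selection of its subgradients, so
\[
\Delta_jF(u)=\lambda_j\int_{h_0}^uy_j\big(t,Z_{-j}(u)\big)\,dt .
\]
This lies in $[0,2\lambda_j]$. It is nondecreasing in $u$, because $y_j$ is nonnegative and nondecreasing in every coordinate. By \eqref{eqn:telescope},
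\[
\int_{I_1}[\Delta_jF(u+\eps)-\Delta_jF(u)]^2\,du\le2\lambda_j\int_{I_1}[\Delta_jF(u+\eps)-\Delta_jF(u)]\,du\le4\lambda_j^2\eps .
\]
The Efron--Stein inequality and $\pi_0\pi_1\le\frac14$ now give $\int_{I_1}\var Q(u)\,du\le n\Lambda^2/\eps$. Averaging \eqref{eqn:split} and using Jensen's inequality,
\begin{equation}
\label{eqn:cube}
\frac1\delta\int_{I_1}\E|T(u)-\E T(u)|\,du\le n\Lambda\left(\frac{2\eps}\delta+\frac1{\sqrt{n\eps\delta}}\right)=3n\Lambda\,(n\delta^2)^{-1/3}.
\end{equation}

\emph{Step 2: removing the weights.} Fix $u$, and let $A=\{S_1>\E S_1\}$. Since $u>h_0$, both $S_1$ and $T-S_1=\sum_i(\lambda_i-1)W_iy_i$ are nondecreasing functions of $W$. So is $\one_A$. By Harris's inequality,
\[
\E|S_1-\E S_1|=2\cov(S_1,\one_A)\le2\cov(T,\one_A)\le2\,\E(T-\E T)_+=\E|T-\E T| .
\]
Thus \eqref{eqn:cube} also holds for $S_1$.

\emph{Step 3: the control arm.} The map $z\mapsto\one-y(\one-z)$ satisfies Assumption~\ref{asm:complements} with the same weights and the convex function $\Phi(\one-z)+\sum_i\lambda_iz_i$. Under treatments $\one-W$ and rewards $(1-h_1,1-h_0)\in\cH$, its treated total is $N_0-S_0$. So the bound \eqref{eqn:cube}, with the average now over $h_0$, holds for $N_0-S_0$. Also $\E|N_0-\E N_0|\le\sqrt n/2$. Combining the two arms with \eqref{eqn:dm-ht},
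\[
\E|\hat\tau-\tau(H)|\le\frac{3\Lambda(n\delta^2)^{-1/3}+n^{-1/2}}{\pi_0\pi_1}.
\]
Finally, $n^{-1/2}\le\Lambda(n\delta^2)^{-1/3}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:intervals}}

Throughout this section $Z_i=h_{W_i}$, and $n$ is large enough that $m\le n$. Positive constants $c$ may change from line to line, and they never depend on $n$, $\delta$ or $h$. We use the fact that a subgradient of whichever function attains a maximum of convex functions is a subgradient of that maximum.

\subsection{Lemmas}

The first construction chooses between two regimes, each free of interference. Their surpluses are within order $\sqrt n$ of each other at every reward, but their treatment effects differ by order $m^{-1/4}$.

\begin{lemma}
\label{lem:regimes}
For each $\rho\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\pi$ and $\rho$, for which the following holds when $n\ge n_0$. There are binary populations $y^1,y\in\cP$, where $y^1$ has no interference, and a number $b\ge m^{-1/4}/16$. For every $h\in\cH$ there is an event $E$ such that:
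\begin{enumerate}[(i)]
\item $c\le\P(E)\le\rho$, and $y(Z)=y^1(Z)$ outside $E$;
\item under $y$, we have $\tilde\tau=\tau^1(h)\pm b\one_E+\xi$, where $\tau^1$ is the EATE of $y^1$, the sign depends only on $h$, and $\E\xi^2\le2/(n\pi_0\pi_1)$;
\item the EATE of $y$ satisfies $|\tau(h)-\tau^1(h)|\ge c\,m^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
L=\lceil m^{1/4}\rceil,\qquad s=L/\sqrt n,\qquad k=\lfloor n/(4L)\rfloor,\qquad b=k/n,\qquad t_\ell=1-\delta+\ell s.
\]
For large $n$ we have $s\le1$ and $b\ge1/(8L)\ge m^{-1/4}/16$. Since $Ls\ge\sqrt{m/n}>\delta$, the windows $[t_{\ell-1},t_\ell)$ for $1\le\ell\le L$ cover $I_1$. Choose disjoint sets of units $A_1,\dots,A_L$ of size $2k$ and $B_1,B_2$ of size $\lfloor n/4\rfloor$. Let $A=\bigcup_\ell A_\ell$.

Give each $i\in A_\ell$ two thresholds. The first is the midpoint $\theta_i^1=(t_{\ell-1}+t_\ell)/2$. The second, $\theta_i^2$, equals $t_{\ell-1}$ for $k$ members of $A_\ell$ and $t_\ell$ for the other $k$. For $j=1,2$ define
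\[
y_i^j(z)=\begin{cases}\one\{z_i\ge\theta_i^j\}&i\in A,\\ \one\{i\in B_j\}&i\notin A,\end{cases}
\qquad\quad
\Phi^j(z)=\sum_{i\in A}(z_i-\theta_i^j)_++\sum_{i\in B_j}z_i .
\]
Each $y^j$ has no interference and is a subgradient of $\Phi^j$. Let $K=\rho^{-1/2}$. Set $y(z)=y^2(z)$ if $\Phi^2(z)-\Phi^1(z)>K\sqrt n$, and $y(z)=y^1(z)$ otherwise. Then $y$ is a subgradient of $\max(\Phi^1,\Phi^2-K\sqrt n)$, so $y\in\cP$. Let $E=\{\Phi^2(Z)-\Phi^1(Z)>K\sqrt n\}$.

(i) The reward $h_0$ is below every threshold. Hence $\Phi^2(Z)-\Phi^1(Z)=X+G$, where
\[
X=\sum_{i\in A}W_i\big[(h_1-\theta_i^2)_+-(h_1-\theta_i^1)_+\big],\qquad
G=(h_1-h_0)\Big(\sum_{i\in B_2}W_i-\sum_{i\in B_1}W_i\Big).
\]
Each bracket in $X$ has absolute value at most $s/2$. The brackets sum to zero over every block whose window does not contain $h_1$. So $|\E X|\le ks\le\sqrt n/4$ and $\var X\le n/16$, which gives $\E X^2\le n/8$. The variable $G$ is independent of $X$, with $\E G=0$ and $\E G^2\le n/8$. By Chebyshev's inequality, $\P(E)\le1/(4K^2)\le\rho$. In the other direction, $h_1-h_0\ge\frac12$, so
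\[
\P(E)\ge\P(X\ge-\sqrt n)\ \P\Big(\sum_{i\in B_2}W_i-\sum_{i\in B_1}W_i>2(K+1)\sqrt n\Big).
\]
The first factor is at least $\frac78$. The second has a positive limit, by the central limit theorem.

(ii) The EATE of $y^j$ is $\tau^j(h)=n^{-1}\#\{i\in A:\theta_i^j\le h_1\}$. The two counts agree in every block except the one whose window contains $h_1$. In that block the count is $k$ for $j=2$, and it is $0$ or $2k$ for $j=1$. Thus $\tau^2(h)-\tau^1(h)=\pm b$. The Horvitz--Thompson estimator $\tilde\tau^j$ under $y^j$ is a sum of independent terms, with mean $\tau^j(h)$ and variance at most $1/(n\pi_0\pi_1)$. Under $y$ we have $\tilde\tau=\tilde\tau^1\one_{E^c}+\tilde\tau^2\one_E$. This gives (ii) with $\xi=(\tilde\tau^1-\tau^1)\one_{E^c}+(\tilde\tau^2-\tau^2)\one_E$.

(iii) Taking expectations in (ii) gives $|\tau(h)-\tau^1(h)|\ge b\,\P(E)-\sqrt{2/(n\pi_0\pi_1)}$. Since $b\ge m^{-1/4}/16\ge n^{-1/4}/16$, the second term is at most half the first for large $n$.
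\end{proof}

The second construction uses many clubs, with costs staggered so that one of them is near its tipping point at every reward.

\begin{lemma}
\label{lem:clubs}
There are $c>0$ and $n_0$, depending only on $\pi$, such that for $n\ge n_0$ there are binary populations $y,y'\in\cC$, with EATEs $\tau$ and $\tau'$, satisfying
\[
\P\big(y(Z)=y'(Z)\big)\ge c\quad\text{and}\quad\tau(h)-\tau'(h)\ge c\,m^{-1/3}\qquad\text{for every } h\in\cH.
\]
\end{lemma}

\begin{proof}
Let $L=\lceil m^{1/3}\rceil+1$ and $k=\lfloor n/L\rfloor$. Form $L$ disjoint clubs of size $k$, and give any remaining units outcome zero. Under $y$, club $\ell$ follows \eqref{eqn:club}, with the sum taken over its own members and with cost
\[
K_\ell=k\pi(\tfrac12-\delta)+2(\ell-1)\sqrt k .
\]
Under $y'$ the cost is $K_\ell+\sqrt k$. The outcomes of a club with cost $K$ are nondecreasing in $z$ and form a subgradient of $\big(\sum_j(z_j-\frac12)_+-K\big)_+$. So $y,y'\in\cC$.

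Fix $h$, and let $g=h_1-\frac12\in[\frac14,\frac12]$. Controls have outcome zero in both populations. If club $\ell$ has $M_\ell$ treated members, its outcomes differ under $y$ and $y'$ exactly when $gM_\ell\in J_\ell=[K_\ell,K_\ell+\sqrt k)$. The intervals $J_\ell$ are disjoint, and each $M_\ell$ has the law of $M\sim\mathrm{Binomial}(k,\pi)$. With $J=\bigcup_\ell J_\ell$, we obtain
\begin{equation}
\label{eqn:clubs}
\P\big(y(Z)\ne y'(Z)\big)\le\P(gM\in J),\qquad\quad\tau(h)-\tau'(h)=\frac{\E[M\one\{gM\in J\}]}{n\pi}.
\end{equation}

We have $\delta\sqrt k\le\sqrt{m/L}\le L-1$, and so $K_1\le k\pi g\le k\pi/2\le K_L$. Hence some $\ell$ satisfies $0\le K_\ell-k\pi g<2\sqrt k$. Consider $J_\ell$ and the gap $J_\ell+\sqrt k$, which is disjoint from $J$. On the scale of the standardized variable $(M-k\pi)/\sqrt{k\pi_0\pi_1}$, both are intervals of length at least $4$ inside $[0,16/\sqrt{\pi_0\pi_1}]$. Also $k\to\infty$ uniformly in $\delta$. By the Berry--Esseen theorem, $gM$ falls in each of them with probability at least $c$ when $n$ is large.

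The gap gives $\P(gM\in J)\le1-c$. On the event $gM\in J_\ell$ we have $M\ge k\pi$, so \eqref{eqn:clubs} gives $\tau(h)-\tau'(h)\ge ck/n\ge c\,m^{-1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\emph{Upper bounds.} If $n\delta^2<1$, the bounds for $\cD$, $\cP$ and $\cC$ follow from $|\hat\tau-\tau|\le2$. Otherwise $n\delta^2\ge m/2$. The bounds for $\cD$ and $\cP$ then follow from Proposition~\ref{prop:examples}(a) and Theorem~\ref{thm:random}, with $\kappa=1$ and $\gamma=0$. The bound for $\cC$ is Theorem~\ref{thm:complements} with $\Lambda=1$.

In $\cS$, treating unit $j$ lowers the other outcomes by a total of at most $\Delta_jY_j\le1$. Hence $|\Delta_jS_a|\le2$, and the Efron--Stein inequality gives $\var S_a\le n$ at every $h$. With \eqref{eqn:dm-ht}, this gives the rate $n^{-1/2}$.

\emph{Lower bounds.} Suppose that, at every $h$, two populations produce the same outcomes with probability at least $c$ and have EATEs at least $D$ apart. Run both with the same $(W,H)$. When the outcomes agree, any estimator returns the same value in both, so its two absolute errors sum to at least $D$. For any $\nu$, one of the two risks is therefore at least $cD/2$. Lemma~\ref{lem:regimes} with $\rho=\frac12$ gives the bound for $\cP$, and hence for $\cD$. Lemma~\ref{lem:clubs} gives the bound for $\cC$.

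For $\cS$, take $y_i(z)=\zeta_i\one\{z_i\ge\frac12\}$, with a prior under which the $\zeta_i$ are independent Bernoulli$(\frac12)$ variables. Then $n\tau=\sum_i\zeta_i$, and the data reveal $\zeta_i$ only for treated units. Given the data, $n\tau$ is a known number plus a Binomial$(N_0,\frac12)$ variable. Its mean absolute deviation from any constant is at least $c\sqrt{N_0}$. The Bayes risk is therefore at least $c\,\E\sqrt{N_0}/n\ge c\,n^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:intervals}}

\begin{proof}
(a) Apply Lemma~\ref{lem:regimes} with $\rho=\frac12-\alpha$. Under $y^1$, the interval contains $\tau^1(H)$ with probability at least $1-\alpha$. It is also valid under $y$, and the two data sets differ with probability at most $\rho$. So under $y^1$ it contains the EATE $\tau(H)$ of $y$ with probability at least $1-\alpha-\rho$. It therefore contains both values with probability at least $1-2\alpha-\rho=\frac12-\alpha$. By (iii), its length on that event is at least $c\,m^{-1/4}$.

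(b) Take the populations $y$ of Lemma~\ref{lem:regimes} with $\rho=\frac12$. Since $b\sqrt n\to\infty$, part (ii) and \eqref{eqn:dm-ht} give
\[
\frac{\hat\tau-\tau(h)}b=\pm\big(\one_E-\P(E)\big)+\xi',\qquad\text{where }\sup_{h\in\cH}\E\,\xi'^2\to0 .
\]
Because $c\le\P(E)\le\frac12$, every subsequential limit of the standardized estimator is a standardized Bernoulli law. Moreover, $|\hat\tau-\tau(h)|\ge cb/2$ with probability tending to one. As $b\ge n^{-1/4}/16$, an interval of length $O_p(n^{-1/2})$ that contains $\hat\tau$ misses $\tau(h)$ with probability tending to one.
\end{proof}

\end{document}
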